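\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amssymb, enumerate, amsthm, natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\usepackage{typearea}
\typearea{12}

\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\MC}{{\rm MC}}

\begin{document}

\title{Complete Classes of Plug-in Densities\\ under the $L^p$ Wasserstein Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the $L^2$ Wasserstein loss, plug-in densities are known to form a complete class in location and location-scale families.
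For every other exponent $1<p<\infty$, we determine all models with unknown location that have this property, assuming only positive densities and finite moments of order $\max(p,2)$.
In dimension two or more, the model must be a single location family or be dense in the space of all distributions.
The reason is that translations and $L^p$ Wasserstein barycenters generate every distribution from any two densities that are not translates of each other.
In dimension one, the closure of the model must be defined by bounds on interquantile ranges.
For the normal model with unknown variance, we construct a non-normal predictive density that dominates the usual plug-in densities.
\end{abstract}

\section{Introduction}
Let $x^n=(x_1,\ldots,x_n)$ be an independent sample from an unknown member $P$ of a model $\cM$ on $\R^d$, and suppose that the distribution of a future observation is to be predicted.
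Let $\cP_p$ be the set of distributions with finite $p$-th moment, equipped with the $L^p$ Wasserstein distance $W_p$.
By a predictive density we mean a measurable map $\hat P$ from samples to $\cP_p$; singular values are allowed.
Its risk is
\[
R(P,\hat P)=\E_P\, W_p(P,\hat P(x^n))^p .
\]
We call $\hat P$ a plug-in density if it takes values in the closure $\overline{\cM}$ of $\cM$ in $\cP_p$.
The closure admits boundary estimates such as a zero scale.
We say that the plug-in densities are \emph{complete} if, for every $\hat P$, some plug-in density has risk at most $R(P,\hat P)$ at all $P\in\cM$.
This is essential completeness in the usual terminology.

Whether one should predict from inside the model is a basic question of the subject.
Under the Kullback--Leibler loss, Bayesian predictive densities are mixtures and usually lie outside the model \citep{Aitchison}, and plug-in densities can be improved asymptotically by a shift orthogonal to the model \citep{Komaki}.
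\cite{MS} found the opposite behavior under the $L^2$ Wasserstein loss.
They showed that plug-in densities are complete in location families and in location-scale families, so that prediction reduces to point estimation.
They raised the study of other Wasserstein losses as a problem.

Under a Wasserstein loss, the Bayesian predictive density is a barycenter of the posterior distribution \citep{Backhoff}, in the sense of \cite{Agueh}.
The question is therefore related to the closure of a model under barycenters, which has mostly been examined for particular families and for $p=2$.
Location-scatter families are considered by \cite{Alvarez} and \cite{Aldrigo}, and shape constraints on the line by \cite{Zobel}.
\cite{MW} study $W_p$ projection onto displacement convex univariate models.
For $p\neq2$, \cite{Brizzi} characterize optimal affine maps and compute some barycenters explicitly.

Here we answer the question for all $p\in(1,\infty)\setminus\{2\}$ and all models, parametric or not, that satisfy the following conditions with $r=\max(p,2)$.
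\begin{enumerate}[({A}1)]
\item Every member of $\cM$ belongs to $\cP_r$ and has a density that is positive almost everywhere.
\item The location is unknown: $\cM$ is nonempty and contains all translates of its members.
\end{enumerate}
Our main result (Theorem \ref{th_main}) is that, \emph{for $d\ge2$, plug-in densities are complete if and only if $\cM$ is a single location family or is dense in $\cP_p$}.
Neither smoothness nor invariance under any linear map is assumed.
Thus one further unknown parameter of any kind destroys completeness, and no enlargement of the model restores it unless the enlargement is dense.
The result follows from a geometric statement (Theorem \ref{th_gen}): two densities that are not translates of each other generate all of $\cP_p$ under translations, barycenters and limits.
For $d=1$ the answer is different.
Plug-in densities are then complete exactly when $\overline{\cM}$ is defined by bounds on interquantile ranges (Theorem \ref{th_line}).

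There is an analogous theory of sets that contain their barycenters in Banach spaces \citep{Beauzamy}.
Our univariate theorem is a quantile counterpart of the result of \cite{Davis}, who describe such sets in $\ell_p$ by inequalities in at most two coordinates.
For $d\ge2$ the Wasserstein space is curved and a different argument is needed.
Distant translations turn $W_p$ into a family of anisotropic quadratic distances.
The operators relating these distances do not commute, and this forces every tangent cone of the model to be a linear space.
A nearest point argument then turns this local fact into the global alternative.

Section 2 collects facts on optimal transport and reduces the problem to one about barycenters.
Sections 3 and 4 treat multivariate and univariate models.
Section 5 returns to location-scale families, and Section 6 concludes.

\section{Preliminaries}
Throughout, $1<p<\infty$, $p\ne2$, $p'=p/(p-1)$ and $r=\max(p,2)$.
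The Euclidean norm is $|\cdot|$.
For a random vector $Y$ and a set $\cN$ of distributions, $Y\in\cN$ means that the law of $Y$ belongs to $\cN$.

\subsection{Wasserstein distance}
For a continuous cost $c\ge0$, let $\cW_c(P,Q)=\min \E\, c(Y-X)$, where the minimum is over couplings with $X\sim P$ and $Y\sim Q$.
The cost $|z|^a$ gives $W_a^a$.
A coupling of $P,Q\in\cP_2$ is called \emph{optimal} if it is optimal for $|z|^2$.
Equivalently, it maximizes $\E[X\cdot Y]$, and we denote the maximum by $\MC(P,Q)$.
For a positive definite matrix $M$, a coupling is \emph{$M$-optimal} if it is optimal for $z^\top Mz$, that is, if $(X,MY)$ is optimal.

For $\rho\in\cP_2$, let $\cH_\rho$ be the closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$ in $L^2(\rho;\R^d)$, and let $\Pi$ be the orthogonal projection onto it.
We write $\langle\cdot,\cdot\rangle$ for the inner product and $x$ for the identity map.
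By truncation and smoothing, $\cH_\rho$ contains every Lipschitz gradient field.
Also, for $w\in\cH_\rho$,
\begin{equation}\label{fourier}
\int e^{ik\cdot x}\,k\cdot w(x)\,\rho({\rm d}x)=0\ \text{ for all }k\ne0\quad\Longrightarrow\quad w=0,
\end{equation}
because the hypothesis says that $w\rho$ has zero divergence.
When $X\sim\rho$ is coupled with $Y$, we put $\bar Y(x)=\E[Y\mid X=x]$.

The following facts can be found in \citet[Chapters 6--8 and Theorem 12.4.4]{AGS}.

\begin{lemma}\label{lem_ot}
Let all marginal distributions belong to $\cP_2$.
\begin{enumerate}[(a)]
\item A coupling is optimal if and only if its support is cyclically monotone.
In particular, $(x-x')\cdot(y-y')\ge0$ for any two points of the support of an optimal coupling, and weak limits of optimal couplings are optimal.
\item If $\psi$ is convex with Lipschitz gradient, then $(X,\nabla\psi(X))$ is the only optimal coupling of its marginals.
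\item The constant speed geodesics of $W_2$ are the laws of $X+t(Y-X)$, $0\le t\le1$, with $(X,Y)$ optimal.
\item If $(X,Y)$ is optimal and $X\sim\rho$, then $\bar Y\in\cH_\rho$.
\end{enumerate}
\end{lemma}

By (a), the independent coupling of $P$ and $Q$ can be optimal only if
\begin{equation}\label{indep}
(x-x')\cdot(y-y')=0\quad\text{for all }x,x'\in{\rm supp}\,P\text{ and }y,y'\in{\rm supp}\,Q .
\end{equation}

\begin{lemma}\label{lem_conv}
Let $a\ge1$.
Let the costs $c_m$ converge to $c$ locally uniformly and satisfy $c_m(z)\ge K^{-1}|z|^a-K$ for a constant $K>0$.
If $P\in\cP_a$ and $Q_m\to Q$ weakly, then $\cW_c(P,Q)\le\liminf\cW_{c_m}(P,Q_m)$.
If moreover $\cW_{c_m}(P,Q_m)\to\cW_c(P,Q)<\infty$, then $W_a(Q_m,Q)\to0$.
\end{lemma}
\begin{proof}
Every subsequence has a further subsequence along which minimizing couplings $(X_m,Y_m)$ converge in law, and we may realize this convergence almost surely.
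Fatou's lemma gives the first claim.
Under the additional hypothesis, Scheff\'e's lemma shows that $c_m(Y_m-X_m)$ is uniformly integrable.
Hence so is $|Y_m|^a$.
\end{proof}

We also need a family of nonlinear maps.
Let $h(y)=|Ay|^p/p$ with $A$ positive definite, so that the convex conjugate is $h^*(z)=|A^{-1}z|^{p'}/p'$.
For $\alpha>0$, put
\[
\Psi_\alpha(z)=\mathop{\rm argmin}_y\ \{\alpha h(y)+|z-y|^2/2\}.
\]
Both $\Psi_\alpha(z)$ and $z-\Psi_\alpha(z)$ are odd, $1$-Lipschitz gradients of convex functions \citep{Moreau}.
The first order condition gives
\begin{equation}\label{prox}
\begin{aligned}
\alpha^{-1}(z-\Psi_\alpha(z))&=\nabla h(\Psi_\alpha(z))\to\nabla h(z) &&(\alpha\to0),\\
\alpha^{p'-1}\Psi_\alpha(z)&=\nabla h^*(z-\Psi_\alpha(z))\to\nabla h^*(z) &&(\alpha\to\infty).
\end{aligned}
\end{equation}
We use the first limit when $p<2$ and the second when $p>2$.
In either case the convergence is dominated by a multiple of $1+|z|$.

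\subsection{Barycenters and complete classes}
A \emph{barycenter} of $P_1,\ldots,P_k\in\cP_p$ with positive weights $w_i$ summing to one is a minimizer over $\cP_p$ of
\[
G_w(Q)=\sum_{i=1}^k w_iW_p(P_i,Q)^p .
\]
We call a closed set $\cF\subset\cP_p$ \emph{barycentric} if, for any $k\le4$ of its members and any weights, at least one barycenter lies in $\cF$.

\begin{proposition}\label{prop_bayes}
Assume (A1), and suppose that $\overline{\cM}$ is not barycentric.
Then, for every $n$, there are a prior on at most four points of $\cM$ and a predictive density whose average risk is strictly smaller than the infimum of the average risks of plug-in densities.
In particular, plug-in densities are not complete.
\end{proposition}
\begin{proof}
Choose $P_i\in\overline{\cM}$ and $w$ such that no barycenter lies in $\overline{\cM}$.
Suppose that a sequence in $\overline{\cM}$ approached the infimum of $G_w$ over $\cP_p$.
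By tightness, a subsequence would converge weakly.
By Lemma \ref{lem_conv}, its limit would be a barycenter, each term of $G_w$ would converge, and the convergence would hold in $W_p$.
This contradicts our choice.
Hence there is an absolutely continuous $Q_0$ with $G_w(Q_0)<\inf_{\overline{\cM}}G_w$.

Replacing $P_i$ by $P_i'$ changes $G_w^{1/p}$ by at most $\max_iW_p(P_i,P_i')$, uniformly in $Q$.
So we may assume that $P_i\in\cM$ and, after merging repeated members, that they are distinct.
A small change of $w$ multiplies $G_w$ by a factor uniformly close to one.
Thus there are $\varepsilon>0$ and a neighborhood $O$ of $w$ such that
\[
G_{w'}(Q_0)\le\inf_{\overline{\cM}}G_{w'}-\varepsilon\qquad(w'\in O).
\]

By (A1), the $P_i$ are mutually equivalent and the vector of their likelihoods lies in $(0,\infty)^k$ almost surely.
Take a point $\ell\in(0,\infty)^k$ in the support of its law, and give $P_i$ prior mass proportional to $w_i/\ell_i$.
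The posterior then lies in $O$ with some marginal probability $\eta>0$.
Replacing a plug-in density by $Q_0$ on this event lowers its average risk by at least $\eta\varepsilon$.
It remains to apply this to a plug-in density whose average risk is within $\eta\varepsilon/2$ of the infimum.
\end{proof}

\subsection{Quadratic costs from distant translations}
Let $\cF\subset\cP_p$ be closed, translation invariant and barycentric.
Put $\cF_0=\cF\cap\cP_r$, assume that $\cF_0$ is nonempty, and let $\cN$ be its closure in $(\cP_2,W_2)$.
For $p<2$, we simply have $\cN=\cF_0$.
For a unit vector $e$, define
\[
M_e=I+(p-2)ee^\top,\qquad N_e=M_e^{-1}=I+(p'-2)ee^\top .
\]
The matrix $M_e$ is the Hessian of $|z|^p/p$ at $e$.
The sum of $M_e$, or of $N_e$, over an orthonormal basis is a positive multiple of $I$.
Since $p\ne2$, each of the two families therefore spans the symmetric matrices.

\begin{lemma}\label{lem_two}
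Let each of $c_0,c_1$ be a positive multiple of $|z|^p$ or of some $z^\top M_ez$.
For $P_0,P_1\in\cF_0$, some minimizer of
\[
G(Q)=\cW_{c_0}(P_0,Q)+\cW_{c_1}(P_1,Q)
\]
belongs to $\cN$.
If $c_0$ is a multiple of $|z|^p$, then some minimizer belongs to $\cF_0$.
\end{lemma}
\begin{proof}
Let $c(z)=\min_y\{c_0(y)+c_1(z-y)\}$, and let $\Psi(z)$ attain the minimum.
By gluing couplings, the minimizers of $G$ over all distributions are the laws of
\begin{equation}\label{glue}
X+\Psi(Z-X),\qquad\text{where $(X,Z)$ attains $\cW_c(P_0,P_1)$}.
\end{equation}
They belong to $\cP_r$, because $c_0(\Psi(z))\le c_0(z)$.

For $R\ge1$, put
\[
c_R^\pm(z)=\frac{R^{2-p}}{p}\left(|Re\pm z|^p-R^p\mp pR^{p-1}e\cdot z\right)\ge0 .
\]
As $R\to\infty$, these costs converge locally uniformly to $z^\top M_ez/2$.
We have $c_R^\pm(z)=R^2c_1^\pm(z/R)$, and $c_1^\pm(z)$ lies between two positive multiples of $|z|^2(1+|z|)^{p-2}$.
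Hence, with $K$ independent of $R$,
\begin{equation}\label{growth}
K^{-1}|z|^{\min(p,2)}-K\le c_R^\pm(z)\le K(1+|z|^r).
\end{equation}
The expectation of the linear term in $c_R^\pm$ does not depend on the coupling.
So, if $P^\pm$ are the translates of $P$ by $\pm Re$, then
\[
\cW_{c_R^+}(P,Q)+\cW_{c_R^-}(P,Q)=\frac{R^{2-p}}{p}\left(W_p(P^+,Q)^p+W_p(P^-,Q)^p-2R^p\right).
\]
Replace each quadratic term of $G$ by the corresponding multiple of this expression, and call the result $G_R$.
Minimizing $G_R$ is a barycenter problem for at most four members of $\cF$, so it has a solution $Q_R\in\cF$.

Evaluating $G_R$ at a minimizer of $G$ and using dominated convergence, we get $\limsup G_R(Q_R)\le\min G$.
By \eqref{growth}, $Q_R$ converges weakly to some $Q$ along a subsequence.
By the first part of Lemma \ref{lem_conv}, $Q$ minimizes $G$ and each of the transport costs in $G_R(Q_R)$ converges to its counterpart in $G(Q)$.
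The second part gives convergence in $W_{\min(p,2)}$, so $Q\in\cN$.
If $c_0$ is a multiple of $|z|^p$, it also gives convergence in $W_p$.
\end{proof}

\begin{corollary}\label{cor_N}
The set $\cN$ has the following properties.
\begin{enumerate}[(a)]
\item For unit vectors $e,e'$, any two members of $\cN$ have an $(N_e+N_{e'})^{-1}$-optimal coupling $(X,Z)$ such that
\[
X+N_e(N_e+N_{e'})^{-1}(Z-X)\in\cN .
\]
\item $\cN\cap\cP_r=\cF_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
For members of $\cF_0$, (a) is \eqref{glue} with $c_0(z)=z^\top M_ez$ and $c_1(z)=z^\top M_{e'}z$.
It extends to $\cN$ by taking limits of couplings.

For (b), only $p>2$ needs a proof.
Let $P\in\cN\cap\cP_p$, fix $P_0\in\cF_0$, and let $c(z)=z^\top M_ez$.
Choose $P_m\in\cF_0$ with $\cW_c(P_m,P)\le m^{-2}$.
Let $Q_m\in\cF_0$ minimize $m^{-1}W_p(P_0,Q)^p+\cW_c(P_m,Q)$.
Comparison with $Q=P$ shows that $\cW_c(P_m,Q_m)\to0$ and
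\[
W_p(P_0,Q_m)^p\le W_p(P_0,P)^p+m^{-1}.
\]
Thus $Q_m\to P$ weakly, and then in $W_p$ by Lemma \ref{lem_conv}.
\end{proof}

\section{Multivariate models}
In this section $d\ge2$, and $\cF$ and $\cN$ are as in Section 2.3.

\subsection{Tangent cones}
Fix $\rho\in\cN$, possibly singular, and let $X\sim\rho$.
We call $u\in\cH_\rho$ a \emph{tangent vector} if there are $t_m\downarrow0$ and couplings $(X,Z_m)$ such that
\begin{equation}\label{tangent}
Z_m\in\cN,\qquad \E|Z_m-X|^2=O(t_m^2),\qquad t_m^{-1}\Pi(\bar Z_m-x)\to u\ \text{ weakly}.
\end{equation}
Given the second condition, Taylor's formula shows that the third is equivalent to
\begin{equation}\label{weak}
t_m^{-1}\left(\E\varphi(Z_m)-\E\varphi(X)\right)\to\langle u,\nabla\varphi\rangle\qquad(\varphi\in C_c^\infty).
\end{equation}
So $u$ is unchanged if we use other couplings of the same laws that satisfy the second condition.
Let $T_\rho$ be the closed convex cone generated by the tangent vectors.

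For a symmetric matrix $B$, define an operator on $\cH_\rho$ by $\hat Bu=\Pi(Bu)$.
It is self-adjoint, and it is positive and invertible if $B$ is positive definite.

The next proposition is the central step.
Its second step is a Hilbert space version of the commutativity of the ideal center of an ordered vector space \citep{Wils}.

\begin{proposition}\label{prop_lin}
For every $\rho\in\cN$, the cone $T_\rho$ is a linear subspace, and it is invariant under all $\hat B$.
\end{proposition}
\begin{proof}
Write $T=T_\rho$.
Let $\cZ$ be the vector space of bounded operators $S$ such that $cI+S$ and $cI-S$ map $T$ into itself for some $c>0$, and hence for all larger $c$.
Suppose that $S\in\cZ$ is self-adjoint for some equivalent inner product.
By Bernstein's theorem, a nonnegative continuous function on $[-c,c]$ is a uniform limit of nonnegative combinations of the polynomials $(c+t)^i(c-t)^j$.
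Therefore, for $f$ continuous on the spectrum of $S$,
\begin{equation}\label{calculus}
f(S)\in\cZ,\qquad\text{and}\qquad f(S)T\subset T\ \text{ if }f\ge0 .
\end{equation}

\emph{Step 1: every $\hat B$ belongs to $\cZ$.}
Let $N=N_e+N_{e'}$ and let $u$ be a tangent vector.
In \eqref{tangent}, we may use the couplings of Corollary \ref{cor_N}(a).
By Lemma \ref{lem_ot}(d), the field $\xi_m=t_m^{-1}N^{-1}(\bar Z_m-x)$ belongs to $\cH_\rho$.
Since $\hat N\xi_m\to u$ weakly, we have $\xi_m\to\hat N^{-1}u$ weakly.
The random vectors $X+N_eN^{-1}(Z_m-X)\in\cN$ then show that $Su$ is a tangent vector, where $S=\hat N_e\hat N^{-1}$.
Thus $ST\subset T$.
Exchanging $e$ and $e'$ gives $(I-S)T\subset T$, so $S\in\cZ$.

The operator $S$ is invertible, and it is self-adjoint for $\langle\hat N^{-1}\cdot,\cdot\rangle$.
By \eqref{calculus},
\[
\hat N_{e'}\hat N_e^{-1}=S^{-1}-I\in\cZ .
\]
Summing over $e'$ in an orthonormal basis gives $\hat N_e^{-1}\in\cZ$, and then $\hat N_e\in\cZ$ by \eqref{calculus}.
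The $N_e$ span the symmetric matrices, which proves the claim.

\emph{Step 2: the operators commute on the pointed part of $T$.}
Put
\[
T_1=T\cap(-T),\qquad H=\overline{T-T}\cap T_1^\perp,\qquad T_0=T\cap H .
\]
By Step 1, $T_1$ and $\overline{T-T}$ are invariant under all $\hat B$.
By self-adjointness, so are $H$ and $H^\perp$.
Moreover $T=T_1+T_0$, the set $T_0-T_0$ is dense in $H$, and $T_0\cap(-T_0)=\{0\}$.

Let $J$ be the spectral projection of $\hat B$ for a half-line.
Both $J$ and $I-J$ are strong limits of operators $f(\hat B)$ with $f\ge0$ continuous, so they preserve $T_0$.
For another symmetric matrix $B'$, large $c$ and $u\in T_0$, we obtain
\[
\pm(I-J)\hat B'Ju=(I-J)(cI\pm\hat B')Ju\in T_0 .
\]
Hence $(I-J)\hat B'J=0$ on $H$.
Taking adjoints shows that $\hat B'$ commutes with $J$ on $H$, and therefore with $\hat B$.

\emph{Step 3: $H=\{0\}$.}
Fix $\theta\in\R$.
For $k\ne0$, let
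\[
g_k(x)=k\cos(k\cdot x+\theta)\in\cH_\rho,\qquad B_k=|k|^2I-kk^\top,
\]
and let $h_k$ be the projection of $g_k$ onto $H$.
Since $B_kg_k=0$ pointwise, $\hat B_kh_k=0$.
If $l$ is not parallel to $k$, then $B_k+B_l$ is positive definite, and Step 2 gives
\[
h_k=(\hat B_k+\hat B_l)^{-1}\hat B_lh_k=\hat B_l(\hat B_k+\hat B_l)^{-1}h_k .
\]
Since $\hat B_lh_l=0$, it follows that $\langle h_k,h_l\rangle=0$.
Because $d\ge2$, we can let $l\to k$ through vectors not parallel to $k$.
Then $h_l\to h_k$, so $h_k=0$.
Thus $H$ is orthogonal to $g_k$ for all $k$ and $\theta$, and $H=\{0\}$ by \eqref{fourier}.
Consequently $T=T_1$.
\end{proof}

\subsection{From tangent cones to the whole model}
Fix a unit vector $e$.
In this subsection we work in the coordinates $M_e^{1/2}x$, in which the cost $z^\top M_ez$ becomes $|z|^2$.
By \eqref{weak}, a linear change of coordinates induces isomorphisms of the spaces $\cH_\rho$ that carry tangent vectors to tangent vectors.
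So all $T_\rho$ are still linear subspaces.

By Corollary \ref{cor_N}(a) with $e'=e$, any two members of $\cN$ have a $W_2$ midpoint in $\cN$.
Since $\cN$ is closed, repeated bisection joins them by a geodesic in $\cN$.
By Lemma \ref{lem_ot}(c), they have an optimal coupling $(X,Z)$ with $X+t(Z-X)\in\cN$ for all $t\in[0,1]$.
We call such a coupling \emph{inner}.
By Lemma \ref{lem_ot}(d),
\begin{equation}\label{inner}
\bar Z-x\in T_\rho\qquad\text{if $(X,Z)$ is inner and $X\sim\rho$}.
\end{equation}

The existence assertion of the next lemma is a form of the weak closedness of geodesically convex sets; see also \cite{Naldi}.

\begin{lemma}\label{lem_near}
Every $\nu\in\cP_2$ has a nearest point $\rho$ in $\cN$ for the distance $W_2$.
For every optimal coupling $(X,Y)$ of $\rho$ and $\nu$, the field $\bar Y-x$ is orthogonal to $T_\rho$.
\end{lemma}
\begin{proof}
If $\rho_m\to\rho$ weakly with bounded second moments, then $\MC(\rho_m,\nu)\to\MC(\rho,\nu)$ for every $\nu\in\cP_2$.
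Indeed, this follows from $W_1$ convergence when $\nu$ has compact support, and the functions $\MC(\rho_m,\cdot)$ are uniformly Lipschitz for $W_2$.

Take a minimizing sequence $\rho_m\in\cN$ that converges weakly to some $\rho$ and whose second moments converge.
Write their limit as $v+\kappa$, where $v$ is the second moment of $\rho$ and $\kappa\ge0$.
Then $\inf_{\cN}W_2(\cdot,\nu)^2=W_2(\rho,\nu)^2+\kappa$.
By the preceding paragraph, we can choose $l(m)\ge m$ with $\MC(\rho_m,\rho_{l(m)})\to\MC(\rho,\rho)=v$.
Inner couplings of $\rho_m$ and $\rho_{l(m)}$ converge weakly to the diagonal coupling of $\rho$, by Lemma \ref{lem_ot}(a).
Their midpoints therefore converge weakly to $\rho$, with second moments tending to $v+\kappa/2$.
So the infimum is at most $W_2(\rho,\nu)^2+\kappa/2$.
Hence $\kappa=0$, the convergence holds in $W_2$, and $\rho\in\cN$.

Let $u$ and $Z_m$ be as in \eqref{tangent}, with $Z_m$ and $Y$ conditionally independent given $X$.
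From $\E|Y-Z_m|^2\ge\E|Y-X|^2$, we get $\langle\bar Y-x,\bar Z_m-x\rangle\le O(t_m^2)$.
Since $\bar Y-x\in\cH_\rho$, this gives $\langle\bar Y-x,u\rangle\le0$.
The inequality extends to $T_\rho$, and it is an equality because $T_\rho$ is linear.
\end{proof}

\begin{proposition}\label{prop_split}
There is a centered $\rho_*\in\cN$ with the following property.
Let $L$ be the orthogonal projection onto the linear span of ${\rm supp}\,\rho_*$.
Then, for every centered $Z\in\cN$, we have $LZ\sim\rho_*$ and the coupling $(Z,LZ)$ is inner.
\end{proposition}
\begin{proof}
Let $\rho_*$ be a nearest point to the point mass $\delta_0$, and let $v$ be its second moment.
It is centered, by translation invariance.
Lemma \ref{lem_near} gives $x\perp T_{\rho_*}$.
By \eqref{inner}, every inner coupling $(X_*,Z)$ with $X_*\sim\rho_*$ therefore satisfies $\E[X_*\cdot(Z-X_*)]=0$.
In other words,
\begin{equation}\label{const}
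\MC(\rho_*,P)=v\qquad\text{for all }P\in\cN .
\end{equation}

For any $\rho\in\cN$, take an inner coupling $(X,Y)$ of $\rho$ and $\rho_*$, and put $s_\rho=\bar Y\in\cH_\rho$.
For $Z_m$ as in \eqref{tangent}, conditionally independent of $Y$ given $X$, equation \eqref{const} yields $\E[Y\cdot(Z_m-X)]\le0$.
As in Lemma \ref{lem_near}, we conclude that $s_\rho\perp T_\rho$.
Together with \eqref{inner} and \eqref{const}, this gives
\begin{equation}\label{srho}
s_\rho\perp T_\rho,\qquad x-s_\rho\in T_\rho,\qquad\langle s_\rho,x\rangle=v .
\end{equation}

Now let $Z\in\cN$ be centered, let $(X_*,Z)$ be inner with $X_*\sim\rho_*$, and put $U=Z-X_*$.
We show that this geodesic extends indefinitely within $\cN$.
Fix $\lambda>1$ and let $\rho$ be a nearest point to the law of $\lambda Z$.
Construct $X\sim\rho$ on the same probability space so that $(X,Z)$ is inner.
The coupling $(X,\lambda Z)$ is optimal, so
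\[
\lambda\bar Z-x=\lambda(\bar Z-x)+(\lambda-1)(x-s_\rho)+(\lambda-1)s_\rho
\]
is orthogonal to $T_\rho$.
The first two terms on the right belong to $T_\rho$, so $\lambda\bar Z-x=(\lambda-1)s_\rho$.
With $D=\lambda Z-X$, it follows from \eqref{srho} that
\[
\E[D\cdot X]=(\lambda-1)v .
\]
Since $X+t(Z-X)\in\cN$ and $\rho$ is a nearest point, we also have $\E[D\cdot(Z-X)]\le0$.
Therefore
\[
\E|D|^2=\lambda\E[D\cdot(Z-X)]+(\lambda-1)\E[D\cdot X]\le(\lambda-1)^2v .
\]
On the other hand, \eqref{const} gives $\E[D\cdot X_*]=\lambda v-\E[X\cdot X_*]\ge(\lambda-1)v$.
Expanding the square, we find $\E|D-(\lambda-1)X_*|^2\le0$.
Thus $X_*+\lambda U=X\in\cN$.

Since $\E[X_*\cdot U]=0$, equation \eqref{const} shows that $(X_*,X_*+\lambda U)$ is optimal.
Dividing the second component by $\lambda$ and letting $\lambda\to\infty$, we see that $(X_*,U)$ is optimal.
The independent coupling of these two laws also gives the value zero, so it is optimal too.
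By \eqref{indep}, and because both vectors are centered, $LU=0$.
Hence $X_*=LZ$.
\end{proof}

\begin{proposition}\label{prop_all}
If $\cN$ contains $\delta_0$ and an absolutely continuous distribution, then $\cN=\cP_2$.
\end{proposition}
\begin{proof}
We first show that $T_\rho=\cH_\rho$ for all $\rho\in\cN$.
Define $h$ and $\Psi_\alpha$ as in Section 2.1 with $A=M_e^{-1/2}$, so that $ph$ is the original $L^p$ cost in the present coordinates.
We have $\delta_0\in\cF_0$ by Corollary \ref{cor_N}(b).
Lemma \ref{lem_two} and \eqref{glue}, with $P_0=\delta_0$, show that $Z\in\cF_0$ implies $\Psi_\alpha(Z)\in\cF_0$.
Since $\Psi_\alpha$ is Lipschitz, the same implication holds for $\cN$.

Let $X\sim\rho$ and $b\in\R^d$.
By Lemma \ref{lem_ot}(b), the couplings $(X,\Psi_\alpha(X-b))$ and $(X,b)$ are inner.
Thus $T_\rho$ contains $x-b$ and $\Psi_\alpha(x-b)$.
By \eqref{prox}, it contains $\nabla g(x-b)$, where $g=h$ if $p<2$ and $g=h^*$ if $p>2$.
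Up to a linear change of variables, $g$ is $|x|^a$ with $1<a<2$.
The Fourier transform of $|x|^a$ is a nonzero multiple of $|k|^{-d-a}$ away from the origin.
Hence every real Schwartz function $\varphi$ whose Fourier transform has compact support in $\R^d\setminus\{0\}$ equals $g*\eta$ for a real Schwartz function $\eta$.
It follows that
\[
\nabla\varphi=\int\nabla g(\cdot-b)\,\eta(b)\,{\rm d}b\in T_\rho .
\]
By \eqref{fourier}, these gradients are dense in $\cH_\rho$.

Now let $\nu$ have finite support, let $\rho$ be a nearest point to it, and let $(X,Y)$ be an optimal coupling of $\rho$ and $\nu$.
Since $\bar Y-x\in\cH_\rho=T_\rho$, Lemma \ref{lem_near} gives $\E[Y\mid X]=X$.
Let $S(x)$ be the support of the conditional law of $Y$ given $X=x$.
After discarding a null set, each $x$ lies in the convex hull of $S(x)$, and $\{x\}\times S(x)$ lies in the support of the coupling.
If $S(x)=S(x')$, then $(x-x')\cdot(y-y')\ge0$ for all $y,y'$ in this set, and hence in its convex hull.
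Taking $y=x'$ and $y'=x$ gives $x=x'$.
There are finitely many possible sets $S(x)$, so $\rho$ has finite support.

Let $(X,Z)$ be an inner coupling with $Z$ absolutely continuous.
Conditionally on each atom of $\rho$, the law of $Z$ is absolutely continuous, and we couple it optimally with the conditional law of $Y$.
The conditionally independent coupling would give $\E[(Y-X)\cdot(Z-X)\mid X]=0$.
By \eqref{indep}, our coupling gives a strictly larger value on every atom on which $Y$ is not constant.
But $\E[(Y-X)\cdot(Z-X)]\le0$, because $\rho$ is a nearest point.
Hence $Y=X$ and $\nu\in\cN$.
Distributions with finite support are dense in $\cP_2$, which completes the proof.
\end{proof}

\subsection{Characterization of completeness}
We return to the original coordinates and compare the conclusions for different $e$.

\begin{theorem}\label{th_gen}
Let $d\ge2$ and $p\in(1,\infty)\setminus\{2\}$.
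Let $\cF\subset\cP_p$ be closed, translation invariant and barycentric.
Suppose that $\cF$ contains two distributions with finite second moments that are not translates of each other, and that one of them is absolutely continuous.
Then $\cF=\cP_p$.
\end{theorem}
\begin{proof}
For each unit vector $e$, Proposition \ref{prop_split} gives a centered $\rho_e\in\cN$.
Let $V_e$ be the span of its support, and let $L_e$ be the projection onto $V_e$ that is orthogonal for the inner product $x^\top M_ey$.
For every centered $X\in\cN$, we have $L_eX\sim\rho_e$ and $X+t(L_eX-X)\in\cN$ for $0\le t\le1$.

Let $\rho\in\cN$ be centered with covariance matrix $\Sigma$, and let $X\sim\rho$.
We claim that
\begin{equation}\label{sigma}
\Sigma M_eV_e\subset V_{e'}\qquad\text{for all unit vectors }e,e' .
\end{equation}
Let $a\in M_eV_e$ be nonzero.
Since $a^\top L_e=a^\top$, the variance of $a\cdot Z$ is the same for all $Z\in\cN$.
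Applied to \eqref{tangent}, this gives $\E[(a\cdot X)\,a\cdot(Z_m-X)]=O(t_m^2)$, and so $aa^\top x\perp T_\rho$.

The matrix $M_{e'}(L_{e'}-I)$ is symmetric, so $w=M_{e'}(L_{e'}-I)x$ belongs to $\cH_\rho$.
Moreover $\hat N_{e'}w=\Pi(L_{e'}x-x)$ is a tangent vector.
By Proposition \ref{prop_lin}, $T_\rho$ and its orthogonal complement are invariant under the invertible operator $\hat N_{e'}$, so $w\in T_\rho$.
By the same proposition, for every symmetric $B$,
\[
0=\langle aa^\top x,\hat Bw\rangle=(Ba)^\top M_{e'}(L_{e'}-I)\Sigma a .
\]
The vector $Ba$ is arbitrary, so $L_{e'}\Sigma a=\Sigma a$.
This proves \eqref{sigma}.

For $\rho=\rho_e$, the range of $\Sigma$ is $V_e$.
If $y\in V_e$ and $\Sigma M_ey=0$, then $M_ey\perp V_e$ and so $y=0$.
Hence $\Sigma M_eV_e=V_e$, and \eqref{sigma} shows that all $V_e$ equal one subspace $V$.

Suppose that $V\ne\{0\}$.
The $M_e$ span the symmetric matrices, so the subspaces $M_eV$ span $\R^d$.
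By \eqref{sigma}, every centered $X\in\cN$ takes values in $V$, and thus $X=L_eX\sim\rho_e$.
All members of $\cN$ are then translates of each other, contrary to the hypothesis.

Therefore $V=\{0\}$ and $\delta_0\in\cN$.
Proposition \ref{prop_all} gives $\cN=\cP_2$, and Corollary \ref{cor_N}(b) gives $\cF\supset\cP_r$.
Since $\cP_r$ is dense in $\cP_p$, the result follows.
\end{proof}

Geodesic convexity would not suffice in this theorem.
For example, the set of laws with $\E|X-\E X|^p\le1$ is closed and translation invariant, and it contains every $W_p$ geodesic between its members.

\begin{theorem}\label{th_main}
Let $d\ge2$, $p\in(1,\infty)\setminus\{2\}$ and $n\ge1$, and assume (A1) and (A2).
Plug-in densities are complete under the $L^p$ Wasserstein loss if and only if $\cM$ is a single location family or is dense in $\cP_p$.
In every other case, there are a prior on at most four points and a predictive density whose average risk is strictly smaller than the infimum over all plug-in densities.
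\end{theorem}
\begin{proof}
If $\cM$ is dense, every predictive density is a plug-in density.
Suppose that $\cM=\{P_\mu\}$ is a location family, indexed by the mean.
For $Q$ with mean $m$, Jensen's inequality gives
\[
W_p(P_\mu,Q)\ge|\mu-m|=W_p(P_\mu,P_m).
\]
So replacing $Q$ by $P_m$ never increases the loss, as in \cite{MS}.
In every other case, $\overline{\cM}$ is not barycentric by Theorem \ref{th_gen}, and Proposition \ref{prop_bayes} applies.
\end{proof}

\section{Univariate models}
Let $d=1$.
We identify a distribution with its quantile function $q$ on $(0,1)$, so that $W_a$ becomes the distance of $L^a(0,1)$.
For $\Delta:(0,1)^2\to(-\infty,\infty]$, let $D_\Delta$ be the set of nondecreasing functions such that
\[
q(s-)-q(t+)\le\Delta(s,t)\qquad\text{for all }s,t\in(0,1).
\]
The constraints with $s>t$ are upper bounds on interquantile ranges, and those with $s<t$ are lower bounds.
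The set $D_\Delta$ is closed under almost everywhere convergence.
If $\Psi$ is nondecreasing and $1$-Lipschitz, then
\begin{equation}\label{normal}
q_0,q_1\in D_\Delta\quad\Longrightarrow\quad q_0+\Psi(q_1-q_0)\in D_\Delta ,
\end{equation}
because each increment of the new function is a convex combination of the corresponding increments of $q_0$ and $q_1$.
In particular, $D_\Delta$ is convex.

\begin{theorem}\label{th_line}
Let $d=1$, $p\in(1,\infty)\setminus\{2\}$ and $n\ge1$, and assume (A1) and (A2).
Plug-in densities are complete under the $L^p$ Wasserstein loss if and only if $\overline{\cM}=D_\Delta\cap L^p$ for some $\Delta$.
\end{theorem}
\begin{proof}
For sufficiency, we use an argument familiar from the theory of complete contractions \citep{Benilan}.
Let $\Gamma$ be the $L^2$ projection onto $D_\Delta\cap L^2$, and let $q_i=\Gamma g_i$ for $g_0,g_1\in L^2$.
Let $\phi$ be even and convex with Lipschitz derivative.
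By \eqref{normal} with $\Psi$ a small positive multiple of $\phi'$, the variational inequalities of the two projections give
\[
\int(g_0-q_0)\,\phi'(q_1-q_0)\le0\le\int(g_1-q_1)\,\phi'(q_1-q_0).
\]
By convexity, $\int\phi(q_1-q_0)\le\int\phi(g_1-g_0)$.
Letting $\phi$ increase to $|\cdot|^p$, we see that $\Gamma$ does not increase $L^p$ distances.
It therefore defines, by continuous extension if $p<2$, a nonexpansive map from $L^p$ to $\overline{\cM}$ that fixes $\cM$.
Replacing $\hat P$ by $\Gamma\hat P$ never increases the loss.

Conversely, suppose that plug-in densities are complete.
By Proposition \ref{prop_bayes}, Section 2.3 applies to $\cF=\overline{\cM}$.
The problems in Lemma \ref{lem_two} are now solved by pointwise minimization.
Hence $\cN$ is a closed convex subset of $L^2$ that is stable under $(q_0,q_1)\mapsto q_0+\Psi_\alpha(q_1-q_0)$, where $\Psi_\alpha$ is defined with $A=1$.

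For $q\in\cN$, let $T$ be the closed convex cone in $L^2$ generated by $\cN-q$.
It contains the constants.
Since $\lambda\Psi_\alpha(z/\lambda)=\Psi_{\alpha\lambda^{2-p}}(z)$ for $\lambda>0$, it is stable under $u\mapsto\Psi_\alpha(u)$.
Exchanging $q_0$ and $q_1$ shows that it is also stable under $u\mapsto u-\Psi_\alpha(u)$.
By \eqref{prox}, it is stable under $u\mapsto{\rm sgn}(u)|u|^\gamma$, where $\gamma=\min(p,p')-1\in(0,1)$.
Iterating this map gives ${\rm sgn}(u)\in T$.
Adding constants and taking limits, we obtain $1_{\{u>c\}}\in T$ for all $u\in T$ and $c\in\R$.
Applied to sums of two indicators, this shows that the family of sets whose indicators belong to $T$ is closed under finite unions and intersections.

Take a dense sequence $(q_i)$ in $\cN$ and put $\Delta(s,t)=\sup_i\{q_i(s-)-q_i(t+)\}$.
Then $\cN\subset D_\Delta\cap L^2$.
To prove equality, let $g\in D_\Delta\cap L^2$, let $q$ be its projection onto $\cN$, and put $w=g-q$.
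Then $\int wu\le0$ for all $u$ in the cone $T$ at $q$, and in particular $\int w=0$.

Let $K_+\subset\{w>0\}$ and $K_-\subset\{w\le0\}$ be compact sets consisting of common continuity points of $g$, $q$ and all $q_i$.
For $s\in K_+$ and $t\in K_-$, we have
\[
q(s)-q(t)<g(s)-g(t)\le\Delta(s,t),
\]
so $(q_i-q)(s)>(q_i-q)(t)$ for some $i$.
Thus a set $\{q_i-q>c\}$ contains a neighborhood of $s$ and misses a neighborhood of $t$.
By compactness, a finite union of finite intersections of such sets contains $K_+$ and misses $K_-$.
Since $K_+\cup K_-$ can have measure arbitrarily close to one, $1_{\{w>0\}}\in T$.
Hence $\int\max(w,0)\le0$, and $w=0$.

So $\cN=D_\Delta\cap L^2$, and $\cF_0=D_\Delta\cap L^r$ by Corollary \ref{cor_N}(b).
This set contains $\cM$, so it is dense in $\overline{\cM}$.
It is also dense in $D_\Delta\cap L^p$, by \eqref{normal} with $q_0\in\cM$ and $\Psi$ the truncation to $[-R,R]$.
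The two closed sets therefore coincide.
\end{proof}

For example, fix $0<\sigma_0<\sigma_1$, and let $\cM$ consist of the distributions whose interquantile ranges all lie between those of ${\rm N}(0,\sigma_0^2)$ and ${\rm N}(0,\sigma_1^2)$.
Plug-in densities are complete in this model.
By Theorem \ref{th_main}, no such intermediate model exists for $d\ge2$.

\section{Location-scale family}
When the scale is also unknown, the conclusion is the same in all dimensions.

\begin{corollary}\label{cor_ls}
Let $d\ge1$ and $p\in(1,\infty)\setminus\{2\}$.
Suppose that $\cM$ satisfies (A1) and (A2) and is invariant under multiplication by positive scalars.
Then plug-in densities are complete if and only if $\cM$ is dense in $\cP_p$.
\end{corollary}
\begin{proof}
For $d\ge2$, this follows from Theorem \ref{th_main}.
For $d=1$, suppose that $\overline{\cM}=D_\Delta\cap L^p$.
Letting the scale tend to zero gives $\Delta\ge0$, and letting it tend to infinity gives $\Delta(s,t)=\infty$ for $s>t$.
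All the constraints are then void.
\end{proof}

Thus, among the exponents $1<p<\infty$, the complete class theorem of \cite{MS} for location-scale families holds only at $p=2$, whatever positive density in $\cP_r$ generates the family.
For $p\neq2$, completeness also fails for the normal model with unknown covariance matrix, and even for the model of all centrally symmetric densities satisfying (A1).

In the normal model, an improvement can be written down explicitly.
Let $x_1,\ldots,x_n\sim{\rm N}_d(\mu,\sigma^2I)$ with $n\ge2$, let $\bar x$ be the sample mean, and put $s=\sum_i|x_i-\bar x|^2$.
Let $Z,Z'\sim{\rm N}_d(0,I)$, and let $\chi$ have the chi distribution with $k=d(n-1)$ degrees of freedom, all independent.
Define
\[
\phi(w)=\E|w+Z'/\sqrt n|^p,\qquad\beta(z)=\mathop{\rm argmin}_y\ \E\,\phi(\chi y-z).
\]
By strict convexity and coercivity, $\beta$ is well defined and continuous, and it grows at most linearly.

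\begin{theorem}\label{th_normal}
Let $d\ge1$ and $p\in(1,\infty)\setminus\{2\}$.
Given the data, let $\hat P$ be the law of $\bar x+\sqrt s\,\beta(Z)$.
For every $c\ge0$ and every $(\mu,\sigma)$, the risk of $\hat P$ is strictly smaller than that of the plug-in density ${\rm N}_d(\bar x,c^2sI)$.
\end{theorem}
\begin{proof}
Coupling $\hat P$ with $\mu+\sigma Z$ bounds its risk by $\sigma^p\E\,\phi(\chi\beta(Z)-Z)$.
For the plug-in density, the analogous coupling is a translation or a dilation about a point.
It attains $W_p$, by Jensen's inequality in the first case and by the triangle inequality in $L^p$ about that point in the second.
So the plug-in risk equals $\sigma^p\E\,\phi(c\chi Z-Z)$.
By the definition of $\beta$, it suffices to show that $\beta(z)$ is not identically $cz$.

Suppose that it is, and put $\kappa(t)=\phi(te)$ for a unit vector $e$.
The first order condition reads $\E[\chi\,\kappa'((c\chi-1)t)]=0$ for all $t$.
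The formula for noncentral chi moments gives
\[
\kappa(t)=\kappa(0)\,{}_1F_1(-p/2;\,d/2;\,-nt^2/2).
\]
Thus $\kappa''(0)\ne0$, and $\kappa^{(4)}(0)\ne0$ because $p\ne2$.
Differentiating once and three times at $t=0$ yields
\[
\E[\chi(c\chi-1)]=\E[\chi(c\chi-1)^3]=0 .
\]
Hence the chi distribution with $k+1$ degrees of freedom has zero third central moment.
This moment equals $m(2m^2-2k-1)$, where $m=\sqrt2\,\Gamma(\frac{k+2}2)/\Gamma(\frac{k+1}2)$ is the mean.
Since $m^2$ is a nonzero rational multiple of $\pi$ or of $1/\pi$, we have a contradiction.
\end{proof}

\section{Conclusion}
For $1<p<\infty$ and $p\ne2$, we characterized the models with unknown location in which prediction under the $L^p$ Wasserstein loss reduces to estimation within the model.
In dimension two or more, the pure location family is the only nontrivial case.
In dimension one, the reduction holds exactly for models defined by bounds on interquantile ranges.

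The case $p=1$ is not covered.
There the matrices $M_e$ are singular, and we do not know whether Theorem \ref{th_main} remains true.
It is also open whether the second moment assumption can be removed for $p<2$, and what happens for transport costs based on non-Euclidean norms.

\end{document}
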